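\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dis}{\mathcal{D}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\proj}{proj}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\title{Sketched Residual Newton Methods\\ for Distributed Variational Inequalities}
\author{Claude}
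\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The certified quasi-Newton method of Obzherin et al.\ solves a distributed
monotone variational inequality at the rate $O(L_1D^3T^{-3/2})$, but each of
its $T$ iterations may cost $d$ sequential Jacobian--vector products. We show
that about $d$ products are enough for the entire run, and that they buy a
faster rate. A randomized method reaches the gap $\tO(L_1D^3T^{-8/5})$ in $T$
communication rounds with $\tO(d+T)$ vectors per node in total. With
$\tO(dK+T)$ vectors the gap is $\tO(L_1D^3T^{-8/5}K^{-9/10})$, which at $K=T$
is the optimal second-order rate. The key fact is that monotonicity makes
every large change of the Jacobian a constraint on the position of the
solution. We store these constraints in a growing metric, whose determinant
pays for the products. Unlike the earlier theorem, ours also uses transposed
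products, and it needs monotonicity and smoothness on a neighbourhood of the
feasible set whose width tends to zero with the target error.
\end{abstract}

\noindent\textbf{Keywords:} variational inequality, distributed optimization,
Jacobian--vector product, randomized sketching, variable metric, communication
complexity

\section{Introduction}
\label{sec:introduction}

Monotone variational inequalities (VIs) cover convex minimization,
convex--concave games and many equilibrium models~\cite{facchinei2003}. When
the data of such a model are spread over several machines, a solver pays twice
for the network: for the number of times the machines wait for each other, and
for the amount they send. Curvature information lowers the first cost and
raises the second. This paper asks how little curvature has to be sent for the
first cost to fall.

Let $\Z\subset\R^d$ be compact and convex with diameter $D>0$. The operator
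$F=\sum_{i=1}^Mw_iF_i$ is a weighted average over $M$ nodes, and we look for
$z^\star\in\Z$ with $\ip{F(z^\star)}{z-z^\star}\ge0$ for all $z\in\Z$. We
assume that $F$ is monotone and has a Lipschitz Jacobian,
\begin{equation}
  \ip{F(x)-F(y)}{x-y}\ge0,\qquad
  \norm{\nabla F(x)-\nabla F(y)}\le L_1\norm{x-y},
  \label{eq:basic}
\end{equation}
where $L_1>0$ and matrix norms are spectral. The error of $\widehat z\in\Z$ is
the Minty gap $\Gap(\widehat z)=\sup_{z\in\Z}\ip{F(z)}{\widehat z-z}$. For a
target $0<\varepsilon\le L_1D^3$ put
\[
  Q:=L_1D^3/\varepsilon .
\]

The Newton proximal extragradient method~\cite{monteiro2012} needs
$O(Q^{2/3})$ Jacobians. Obzherin et al.~\cite[Theorem~3]{obzherin2026} keep
this iteration count in a network that carries only vectors: after $T$
iterations their gap is at most $32L_1D^3T^{-3/2}$. An iteration uses two
operator values and at most $d$ Jacobian--vector products, computed one after
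another. In the worst case their guarantee is therefore $O(dQ^{2/3})$ rounds
and as many vectors.

Each of the two costs can be reduced separately. H.~Zhang et
al.~\cite{hzhang2026} showed that $Q^{2/5}$ is, up to logarithms, the
second-order oracle complexity for the tangent residual, and X.~Zhang et
al.~\cite{xzhang2026} removed the logarithms from the upper bound. These
methods need few rounds, but collect a whole Jacobian in each iteration. Lazy
methods~\cite{doikov2023,chen2025lazy} keep a Jacobian for several iterations.
Tyurin et al.~\cite[Table~48]{tyurin2026} treat constrained VIs in a related
model, where a Jacobian is charged as a fixed number of values. A single frozen
Jacobian, used in the inexact method of Agafonov et al.~\cite{agafonov2024},
costs only $d$ vectors but needs $O(Q)$ rounds. The quasi-Newton bound of Jiang
and Mokhtari~\cite{jiang2024} improves on extragradient only after about $d^2$
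iterations. Cutting-plane methods~\cite{nemirovski2010} need $\tO(d)$ vectors,
but use a separate round for each. We know of no earlier method for general
monotone VIs that sends $\tO(d)$ vectors and needs $o(Q)$ rounds when $d$ is
large. Two questions arise:

\begin{center}
\begin{minipage}{0.92\linewidth}
\centering\itshape
Can the second-order rate be kept if the whole run may send only about one
Jacobian's worth of products?

How much faster can a method be if it may send $K$ times more?
\end{minipage}
\end{center}

\paragraph*{Main Contributions.}
\begin{itemize}
\item \textbf{A changing Jacobian locates the solution
  (Section~\ref{sec:residual}).} If $x$ and $\bar x$ are approximate
  solutions, then $(\nabla F(x)-\nabla F(\bar x))\tr(z^\star-x)$ is small.
  Directions in which a stored Jacobian has become inaccurate can thus be
  penalized without excluding the solution.
\item \textbf{One budget of products for the whole run
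  (Section~\ref{sec:method}).} We obtain $\Gap\le\varepsilon$ with
  $\tO(Q^{5/8})$ rounds and $\tO(d+Q^{5/8})$ vectors per node. Both counts
  improve the worst-case bound $O(dQ^{2/3})$ of~\cite{obzherin2026}. Neither
  involves a similarity radius or a Lipschitz constant of $F$.
\item \textbf{A trade-off that ends at the optimal rate
  (Theorem~\ref{thm:main}).} For $1\le K\le Q^{2/5}$, a budget of $\tO(dK)$
  products brings the number of rounds down to $\tO(Q^{5/8}K^{-9/16})$.
\end{itemize}
These gains have a price. The method is randomized, although its output is
always correct. It uses products with $\nabla F\tr$ as well as with
$\nabla F$. Its analysis needs~\eqref{eq:basic} on a thin neighbourhood of
$\Z$, whereas~\cite{obzherin2026} needs it on $\Z$ only.

\textbf{Organization.} Section~\ref{sec:setup} states the model.
Section~\ref{sec:path} describes a proximal scheme that tolerates a growing
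metric, and Section~\ref{sec:resid-title} shows in which directions the metric
may grow. Section~\ref{sec:sketch} recalls two standard subroutines.
Section~\ref{sec:method} assembles the method and states the main theorem. All
proofs are collected in the appendices.

\section{Problem Formulation and Communication Model}
\label{sec:setup}

We write $\Ball$ for the closed unit ball, $N_\C$ for the normal cone of a
convex set $\C$, $\sym B=(B+B\tr)/2$, and $\sigma_b(A)$ for the $b$th largest
singular value. For $P\succ0$, put $\norm{x}_P^2=\ip{x}{Px}$, and let
$\proj^P_\C$ be the projection in this norm. Our method returns a point
$\widehat z$ with a vector $g\in F(\widehat z)+N_\Z(\widehat z)$. This vector
certifies the gap, because
\begin{equation}
  \Gap(\widehat z)\le\sup_{z\in\Z}\ip{F(\widehat z)}{\widehat z-z}\le D\norm g .
  \label{eq:certificate}
\end{equation}

\subsection{Communication model}

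In a \emph{vector reduction} the server broadcasts a point $x\in\Z$ and
possibly a direction $s$. Every node replies with one vector, and the replies
add up to
\[
  F(x),\qquad \nabla F(x)s,\qquad\text{or}\qquad \nabla F(x)\tr s .
\]
The first two reductions are those of~\cite{obzherin2026}. The third has the
same size, and a node obtains it by reverse-mode differentiation. For a saddle
operator $F=(\nabla_xf,-\nabla_yf)$ it is not a new operation, since
$\nabla F\tr=\Sigma\,\nabla F\,\Sigma$ with
$\Sigma=\operatorname{diag}(I,-I)$. We call the last two reductions
\emph{products}.

Work at the server is not charged. We assume exact arithmetic and exact
solutions of affine monotone VIs on sets known to the server.

\subsection{Complexity measures}

Reductions whose arguments are all known may share a \emph{round}. A whole
Jacobian thus costs one round and $d$ products. We denote the number of rounds
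by $N_{\rm sync}$ and the number of vector reductions by $N_{\rm vec}$. The
volume in the accounting of~\cite{obzherin2026} is
$N_{\rm scal}=Md\,N_{\rm vec}$, and broadcasts add at most a constant factor.
The symbol $\tO$ hides an absolute constant and a fixed power of
$\log(2dQ/\delta)$, where $\delta$ is a failure probability.

\subsection{The margin}

\begin{ass}
\label{ass:margin}
The conditions~\eqref{eq:basic} hold on $\Z+\rho_\varepsilon\Ball$, where
$\rho_\varepsilon=D/\sqrt Q=\sqrt{\varepsilon/(L_1D)}$.
\end{ass}

The margin enters the analysis only, and every query point lies in $\Z$. The
local operators $F_i$ need only be differentiable. If~\eqref{eq:basic} holds on
$\R^d$, the assumption is automatic. If it holds on some open set containing
$\Z$, the assumption is satisfied for all small $\varepsilon$. When $\Z$ has
empty interior, one can work in its affine hull with the projected operator,
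and the margin is needed inside that hull only.

\section{Proximal steps in a growing metric}
\label{sec:path}

The scheme of this section is used at two levels, so we state it in general
form. Write $L=L_1$. Let $\C\subset\Z$ be nonempty, compact and convex, with
diameter at most $\Delta>0$. Let $G$ be the sum of $F$ and a known monotone
affine map, and let $z^\circ$ solve the VI for $G$ on $\C$.

A \emph{Newton step} from $u\in\C$ computes a solution $u^+$ of the VI for
$G(u)+\nabla G(u)(\cdot-u)$ on $\C$. It costs two rounds and provides
\begin{equation}
  g=G(u^+)-G(u)-\nabla G(u)(u^+-u)\in G(u^+)+N_\C(u^+),
  \qquad \norm g\le\tfrac L2\norm{u^+-u}^2 .
  \label{eq:newton}
\end{equation}

Algorithm~\ref{alg:path} follows the solutions of the VI for
$G+\mu\nabla\phi$ as $\mu$ decreases. Here $\phi\ge0$ is a quadratic with
Hessian $P$. The scheme maintains $g\in G(x)+N_\C(x)$, and $e$ always denotes
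the current value of $g+\mu\nabla\phi(x)$.

\begin{algorithm}[ht]
\caption{Path scheme with parameters $\kappa\ge1$ and $H\in\{1,2,\dots\}$}
\label{alg:path}
\begin{algorithmic}
\State Obtain $(x,g)=(x_0,g_0)$ by a Newton step from any point of $\C$.
\State Choose $P\succeq I$. Set $\phi=\frac12\norm{\cdot-x_0}_P^2$ and
  $S=1+\lfloor\log_{4/3}\kappa\rfloor$.
\For{stage $s=1,\dots,S$}
  \State Set $\mu=(3/4)^{s-1}L\Delta$, \ $\gamma=\mu H$, \ $\eta=\mu\Delta/(48H)$.
  \For{$6H$ steps}
    \State (a) Set $y=\proj^P_\C(x-\gamma^{-1}P^{-1}e)$ and
      $\A=G+N_\C+\mu\nabla\phi+\gamma P(\cdot-x)$.
    \State (b) Find $x^+\in\C$ and $a\in\A(x^+)$ with $\norm a_{P^{-1}}\le\eta$.
    \State (c) Set $g\gets a-\mu\nabla\phi(x^+)-\gamma P(x^+-x)$, then $x\gets x^+$.
    \State (d) For some matrix $Z$, set
      $\phi\gets\phi+\frac12\norm{Z\tr(\cdot-x)}^2$ and $P\gets P+ZZ\tr$.
  \EndFor
\EndFor
\end{algorithmic}
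\end{algorithm}

In every stage $\mu\ge L\Delta/\kappa$, and in the last stage
$\mu<\frac43L\Delta/\kappa$. In a given step, let $u^\circ$ be the unique zero
of $\A$, and let $r=\norm{y-u^\circ}_P$ be the error of the predictor $y$.

\begin{lem}[Tracking]
\label{lem:path}
As long as every quadratic formed so far satisfies
$\phi(z^\circ)\le\frac32\Delta^2$, the following hold.
\begin{enumerate}
\item[(i)] At the start of each stage and after each of the lines (c) and (d),
$\norm e_{P^{-1}}\le\mu\Delta$ and
\begin{equation}
  \ip{G(x)}{x-z}\le\mu\bigl(\phi(z)-\phi(x)+\tfrac12\Delta^2\bigr)
  \qquad\text{for all }z\in\C .
  \label{eq:path}
\end{equation}
\item[(ii)] In each step, $r\le\Delta/H$ and
$\norm{x^+-u^\circ}_P\le\eta/\gamma$. The values of $r$ in one stage add up to
at most $4\Delta/\sqrt H$.
\end{enumerate}
\end{lem}

The average predictor error is thus of order $\Delta H^{-3/2}$. For a fixed
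metric this is the mechanism behind the optimal
methods~\cite{hzhang2026,xzhang2026}; see in particular
\cite[Lemma~5.1]{xzhang2026}. What we add is that it survives line~(d). The new
quadratic is centred at the current point, as in recursive
regularization~\cite{allenzhu2018}. It therefore leaves $e$ unchanged and can
only decrease its dual norm.

\section{What monotonicity says about the residual Jacobian}
\label{sec:residual}\label{sec:resid-title}

Lemma~\ref{lem:path} permits any penalty that is small at the unknown point
$z^\circ$. The next lemma produces such penalties. Put
\[
  \Dis(x,z):=\ip{G(x)-G(z)}{x-z},\qquad
  W:=I+\frac{\sym\nabla G(x_0)}{L\Delta}\succeq I .
\]

\begin{lem}[Three-point inequality]
\label{lem:three}
Let $0<\rho\le\Delta$, and let $G$ be monotone with an $L$-Lipschitz Jacobian
on $\C+\rho\Ball$. For all $x,\bar x,z\in\C$,
\begin{equation}
  \norm{\bigl(\nabla G(x)-\nabla G(\bar x)\bigr)\tr(z-x)}_{W^{-1}}
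  \le\frac{\Dis(x,z)+\Dis(\bar x,z)+\Dis(x,\bar x)}{\rho}+6L\Delta\rho .
  \label{eq:three}
\end{equation}
\end{lem}

Smoothness alone bounds the left-hand side by $L\Delta^2$. If the three
pairings are $O(L\Delta^3/\kappa)$, the choice $\rho=\Delta/\sqrt\kappa$ gives
$O(L\Delta^2/\sqrt\kappa)$. The proof applies Glaeser's argument for the
gradient of a nonnegative function~\cite{glaeser1963} to $\Dis(\cdot,z)$. A
different curvature estimate derived from monotonicity, under a Lipschitz
second derivative, appears in~\cite{antonakopoulos2026}.

We call $\nabla G(x)-\nabla G(\bar x)$ the \emph{residual Jacobian}.
In~\cite{obzherin2026} the matrix subtracted is the server's local Jacobian.
Here it is a global Jacobian stored at a reference point $\bar x$.

\section{Residual sketches}
\label{sec:sketch}

\subsection{Finding the large directions}

We use randomized subspace iteration~\cite{halko2011,gu2015}. Fix
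$\delta'\in(0,1)$ and $q=\lceil\log_2(8d^3/\delta'^2)\rceil$. For
$A\in\R^{d\times d}$ and $1\le b<d$, the routine $\textsc{Sketch}(A,b)$ draws a
fresh standard Gaussian matrix $\Omega\in\R^{d\times b}$. It returns the
orthogonal projector $\Pi$ onto the range of $(A\tr A)^q\Omega$, together with
$A\Pi$. For $b=d$ it returns $\Pi=I$ and $A$. It needs at most $2q+1$ batches
of $b$ multiplications by $A$ or $A\tr$. We call a sketch \emph{good} if
\begin{equation}
  \norm{A(I-\Pi)}\le2\sigma_b(A)
  \qquad\text{and}\qquad
  \sigma_b(A\Pi)\ge\tfrac12\sigma_b(A).
  \label{eq:good}
\end{equation}

\begin{lem}[Subspace iteration]
\label{lem:sketch}
A sketch is good with probability at least $1-\delta'$.
\end{lem}

\subsection{Solving with an approximate Jacobian}

Line~(b) is carried out by the forward--backward--forward iteration of
Tseng~\cite{tseng2000}, analysed as in~\cite{solodov1999}. Given a matrix $B$
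and a level $\tau\ge\gamma$, the routine $\textsc{Solve}(B,\tau)$ fails at once
unless $\sym B+\frac\tau2P\succeq0$. Otherwise it starts from $v_0=y$ and
computes $u_j\in\C$, $a_j$ and $v_{j+1}$ from
\begin{equation}
\begin{aligned}
  0&\in G(v_j)+(B+\tau P)(u_j-v_j)+N_\C(u_j)+\mu\nabla\phi(u_j)+\gamma P(u_j-x),\\
  a_j&=G(u_j)-G(v_j)-(B+\tau P)(u_j-v_j),\qquad
  v_{j+1}=\proj^P_\C(v_j-\tau^{-1}P^{-1}a_j).
\end{aligned}
\label{eq:tseng}
\end{equation}
Each iteration uses two operator values, and $a_j\in\A(u_j)$ for every $B$. The
routine returns $(u_j,a_j)$ as soon as $\norm{a_j}_{P^{-1}}\le\eta$. It fails
if this has not happened for any
$j\le\lceil(4\tau/\gamma)\ln(6\tau\Delta/\eta)\rceil$.

\begin{lem}[Sufficient model accuracy]
\label{lem:solve}
If $r\le\Delta$ and
$\norm{P^{-1/2}(\nabla G(y)-B)P^{-1/2}}+4Lr\le\tau/2$, then
$\textsc{Solve}(B,\tau)$ succeeds.
\end{lem}

\section{Sketched refinement and the rate}
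\label{sec:method}

\subsection{Refinement}

The routine $\textsc{Refine}(G,\C,\Delta,\kappa)$ runs
Algorithm~\ref{alg:path} with $H=\lceil\kappa^{1/4}\rceil$ and initial metric
$P=W$, and returns the last point. At the start of each stage it sets
$\bar x=x$, collects $\nabla G(\bar x)$, and puts
\[
  \ell:=30\,\mu\sqrt{\kappa HS}.
\]
Lines (b) and (d) are specified in Algorithm~\ref{alg:step}. They use the
scaled residual Jacobian
\[
  A(u):=P^{-1/2}\bigl(\nabla G(u)-\nabla G(\bar x)\bigr)W^{-1/2},
\]
where $P$ is the metric at the start of the step. Multiplying a vector by
$A(u)$ or $A(u)\tr$ costs one product.

\begin{algorithm}[ht]
\caption{Lines (b) and (d) in \textsc{Refine}}
\label{alg:step}
\begin{algorithmic}
\For{$t=1,2,4,\dots$}
  \State Set $b_t=\min\{d,\,t\lceil d/H\rceil\}$ and obtain $\Pi$ from
    $\textsc{Sketch}(A(y),b_t)$.
  \State Set $B=\nabla G(\bar x)+P^{1/2}A(y)\Pi W^{1/2}$.
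  \State Run $\textsc{Solve}(B,24t\ell)$. On success, call its output
    $(x^+,a)$ and leave the loop.
\EndFor
\State If $t=1$, set $Z=0$.
\State If $t>1$, obtain $\Pi^+$ from $\textsc{Sketch}(A(x^+),b_{t/2})$ and set
  $Z=\ell^{-1}P^{1/2}A(x^+)\Pi^+$.
\end{algorithmic}
\end{algorithm}

The two kinds of sketches have different roles. Those at the predictor $y$ give
a model for the current step. The one at the accepted point $x^+$ gives a
permanent penalty. It has to be taken there, because Lemma~\ref{lem:three} is
useful only at approximate solutions.

\begin{pro}[Cost of refinement]
\label{pro:refine}
Let $G$ be monotone with an $L$-Lipschitz Jacobian on
$\C+(\Delta/\sqrt\kappa)\Ball$. For every outcome of the sketches,
\textsc{Refine} terminates after $O(\kappa^{1/4}S^2)$ sketches, and its output
satisfies
\[
  \Dis(x,z^\circ)\le3L\Delta^3/\kappa .
\]
If all sketches are good, it uses $O(\kappa^{5/8}S^{5/2})$ operator values,
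$O\bigl(qS(d+\kappa^{1/4})\bigr)$ products, and
$O(\kappa^{5/8}S^{5/2}+q\kappa^{1/4}S)$ rounds.
\end{pro}

The exponent comes from the following balance, where $L=\Delta=1$,
$\mu=1/\kappa$, and logarithms are dropped. A step can afford a sketch of rank
$d/H$. The growth of the metric keeps the remaining singular values at
$\sqrt{\mu H}$ on average. The predictor adds a Jacobian error $H^{-3/2}$. A
stage then takes $(\sqrt{\mu H}+H^{-3/2})/\mu$ rounds, and this is of order
$\kappa^{5/8}$ at $H=\kappa^{1/4}$.

\subsection{The rate}

The full method runs Algorithm~\ref{alg:path} for $F$ on $\Z$ with
\[
  \Delta=D,\qquad \kappa=3Q,\qquad H=K,\qquad P=I,\qquad Z=0,
\]
and returns the last pair $(\widehat z,g)$. Its line~(b) is a VI on $\Z$ for
the $\gamma$-strongly monotone operator
$\widetilde G=F+\mu(\cdot-x_0)+\gamma(\cdot-x)$. This VI is solved by
Algorithm~\ref{alg:outer}, which guesses the predictor error by doubling, as
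in~\cite{xzhang2026}.

\begin{algorithm}[ht]
\caption{Line (b) in the full method}
\label{alg:outer}
\begin{algorithmic}
\For{$t=1,2,4,\dots$}
  \State Set $u=y$ and $R=tDK^{-3/2}$.
  \While{$R>\gamma/L$}
    \State Set $u\gets\textsc{Refine}\bigl(\widetilde G,\ \Z\cap(u+R\Ball),\ 2R,\
      288QR/(KD)\bigr)$, then $R\gets R/2$.
  \EndWhile
  \State From $u$, make $1+\lceil\log_2(96K^2)\rceil$ Newton steps for
    $\widetilde G$ on $\Z$.
  \State If the last vector~\eqref{eq:newton} has norm at most $\eta$, return
    the last point and this vector.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{teo}[Rounds and volume]
\label{thm:main}
Let Assumption~\ref{ass:margin} hold, let $K$ be an integer with
$1\le K\le Q^{2/5}$, and let $\delta\in(0,1)$. Run the method with
$\delta'=\delta/(C_0Q)$, where $C_0$ is a sufficiently large absolute constant.
It always terminates and returns $\widehat z\in\Z$ and
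$g\in F(\widehat z)+N_\Z(\widehat z)$ with
\[
  \Gap(\widehat z)\le D\norm g\le\varepsilon .
\]
With probability at least $1-\delta$,
\begin{equation}
  N_{\rm sync}=\tO\bigl(Q^{5/8}K^{-9/16}\bigr),\qquad
  N_{\rm vec}=\tO\bigl(dK+Q^{5/8}K^{-9/16}\bigr).
  \label{eq:main}
\end{equation}
\end{teo}

Choosing $Q=T^{8/5}K^{9/10}$ expresses the theorem as a rate.

\begin{cor}[Rate]
\label{cor:rate}
Let $1\le K\le T$ be integers, and let~\eqref{eq:basic} hold on
$\Z+DT^{-4/5}\Ball$. With probability at least $1-\delta$, the method uses
$\tO(T)$ rounds and $\tO(dK+T)$ vector reductions to reach
\[
  \Gap(\widehat z)\le\frac{L_1D^3}{T^{8/5}K^{9/10}} .
\]
\end{cor}

\subsection{End-to-end communication}

For the accuracy $32L_1D^3T^{-3/2}$, the worst-case bound
of~\cite[Theorems~3 and~5]{obzherin2026} is $(d+2)T$ rounds and as many
reductions. Theorem~\ref{thm:main} with $K=1$ reaches the same accuracy with
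$\tO(T^{15/16})$ rounds and $\tO(d+T^{15/16})$ reductions. It also bounds the
tangent residual, which is a stronger criterion by~\eqref{eq:certificate}.
Table~\ref{tab:compare} lists the other baselines.

\begin{table}[ht]
\caption{Worst-case communication for accuracy $\varepsilon$, with
$Q=L_1D^3/\varepsilon$. Constants and logarithms are omitted, and a Jacobian
counts as $d$ reductions. The lazy bound is for unconstrained problems.}
\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Method & Rounds & Vector reductions\\
\hline
Certified residual quasi-Newton~\cite{obzherin2026} & $dQ^{2/3}$ & $dQ^{2/3}$\\
One frozen Jacobian~\cite{agafonov2024} & $Q$ & $d+Q$\\
Lazy Jacobians, period $m$~\cite{chen2025lazy} & $(mQ)^{2/3}$ & $d+(1+d/m)(mQ)^{2/3}$\\
Optimal second order~\cite{hzhang2026,xzhang2026} & $Q^{2/5}$ & $dQ^{2/5}$\\
Cutting planes~\cite{nemirovski2010} & $d$ & $d$\\
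\hline
Theorem~\ref{thm:main}, $K=1$ & $Q^{5/8}$ & $d+Q^{5/8}$\\
Theorem~\ref{thm:main}, $K\le Q^{2/5}$ & $Q^{5/8}K^{-9/16}$ & $dK+Q^{5/8}K^{-9/16}$\\
\hline
\end{tabular}
\end{table}

A stronger baseline combines acceleration with lazy Jacobians. Keep our outer
scheme, but carry out line~(b) by \textsc{Solve} with the whole Jacobian at $y$
and a doubling search for $\tau$. Lemmas~\ref{lem:path} and~\ref{lem:solve}
then give $\tO(dK)$ products and $\tO(QK^{-3/2})$ rounds. The round
bound~\eqref{eq:main} is smaller by the factor $(QK^{-5/2})^{3/8}$. The two
bounds meet only at $K=Q^{2/5}$, where both equal that of the optimal
second-order methods.

A term of order $d$ is to be expected in any bound free of $\norm{\nabla F}$.
Monotone affine operators satisfy Assumption~\ref{ass:margin} for every
$L_1>0$, and randomized methods need $\Omega(d)$ matrix--vector products for
ill-conditioned linear regression~\cite{braverman2020}.

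\section{Limitations}

\emph{(i)} We do not know whether the margin can be removed. It is used only
through Lemma~\ref{lem:three}.
\emph{(ii)} The sketches need transposed products unless $F$ is a gradient or
saddle operator.
\emph{(iii)} We prove no matching lower bound on rounds, so the exponent $8/5$
may not be optimal.
\emph{(iv)} The comparisons concern worst-case bounds. The pathwise bound
of~\cite{obzherin2026} can be smaller when the nodes are very similar, and
cutting planes are at least as good once our round count exceeds $d$.
\emph{(v)} The method needs $L_1$, $D$ and full participation, and the server
works with dense $d\times d$ matrices.
\emph{(vi)} Constants and logarithms are not optimized, and we report no
experiments.

\section{Conclusion}

A distributed method does not have to relearn the Jacobian at every iteration.
A large residual Jacobian costs products, but it also confines the solution.
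Recording this in the metric bounds the total number of products by $\tO(d)$,
while the gap decays as $T^{-8/5}$, up to logarithms, in the number of rounds.
The best exponent for this volume, and the case without a margin, remain open.

\appendix

\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
In this proof the vectors $a$, $e$, $h$ and $\nabla\phi$ are measured in the
norm $\norm{\cdot}_{P^{-1}}$. Since $g-G(x)\in N_\C(x)$ and $\phi$ is
quadratic, every $z\in\C$ satisfies
\begin{equation}
\begin{split}
  \ip{G(x)}{x-z}\le\ip g{x-z}
  &=\ip e{x-z}+\mu\bigl(\phi(z)-\phi(x)\bigr)-\tfrac\mu2\norm{x-z}_P^2\\
  &\le\mu\bigl(\phi(z)-\phi(x)\bigr)+\norm e^2/(2\mu).
\end{split}
\label{eq:star}
\end{equation}
So~\eqref{eq:path} follows from $\norm e\le\mu\Delta$. At the start of the
first stage $\nabla\phi(x_0)=0$, and this bound holds by~\eqref{eq:newton}.

\emph{One step.} Suppose $\norm e\le\mu\Delta$ and put
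$h=-\gamma P(u^\circ-x)$. The operator $G+N_\C+\mu\nabla\phi$ is $\mu$-strongly
monotone in $\norm\cdot_P$. It contains $e$ at $x$ and $h$ at $u^\circ$. Hence
$\ip{e-h}{P^{-1}h}\ge\norm h^2/H$, which gives
\[
  \norm e^2\ge(1+2/H)\norm h^2+\norm{e-h}^2 .
\]
The projection is nonexpansive, so $\gamma r\le\norm{e-h}$. Since
$1+2/H\ge(1+\frac1{2H})^2$, we obtain
\begin{equation}
  \norm h\le\Bigl(1-\frac1{3H}\Bigr)\norm e,\qquad
  \gamma^2r^2\le\norm e^2-\norm h^2 .
  \label{eq:step}
\end{equation}
In particular $r\le\Delta/H$. Strong monotonicity of $\A$ gives
$\norm{x^+-u^\circ}_P\le\eta/\gamma$. The new residual is
$e^+=a-\gamma P(x^+-x)$, so $\norm{e^+-h}\le2\eta$. As
$2\eta=\frac1{3H}\cdot\frac{\mu\Delta}8$,
\[
  \norm{e^+}-\frac{\mu\Delta}8
  \le\Bigl(1-\frac1{3H}\Bigr)\Bigl(\norm e-\frac{\mu\Delta}8\Bigr).
\]
Line~(d) does not change $e^+$ and does not increase its dual norm.

\emph{One stage.} It follows that $\norm e\le\mu\Delta$ throughout the stage.
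After $6H$ steps,
$\norm e\le(\frac18+\frac78\exp(-2))\mu\Delta\le\mu\Delta/4$. Moreover,
$\norm{e^+}^2\le(\norm h+2\eta)^2\le\norm h^2+5\eta\mu\Delta$. The second
inequality in~\eqref{eq:step} therefore telescopes to
\[
  \gamma^2\sum r^2\le\mu^2\Delta^2+30H\eta\mu\Delta\le2\mu^2\Delta^2 .
\]
By Cauchy--Schwarz,
$\sum r\le(6H\cdot2\Delta^2/H^2)^{1/2}\le4\Delta/\sqrt H$.

\emph{The next stage.} At the end of a stage take $z=z^\circ$
in~\eqref{eq:star}. The left-hand side is at least
$\ip{G(z^\circ)}{x-z^\circ}\ge0$, so
$\phi(x)\le(\frac32+\frac1{32})\Delta^2\le2\Delta^2$. Then
$\norm{\nabla\phi(x)}^2=2(\phi(x)-\min_{\R^d}\phi)\le4\Delta^2$. Replacing
$\mu$ by $\frac34\mu$ replaces $e$ by $e-\frac\mu4\nabla\phi(x)$, whose norm is
at most $\frac34\mu\Delta$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
For $x,z\in\C$ define
\[
  \xi(x,z):=G(z)-G(x)+\nabla G(x)\tr(z-x).
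\]
Let $\norm c_W=\rho$, so that $\norm c\le\rho$. Write
$G(x+c)=G(x)+\nabla G(x)c+\zeta$ with $\norm\zeta\le L\rho^2/2$. Monotonicity
for the pair $z$, $x+c$ gives
\[
  0\le\ip{G(z)-G(x+c)}{z-x-c}
  =\Dis(x,z)-\ip{\xi(x,z)}c+\ip{\nabla G(x)c}c-\ip\zeta{z-x-c}.
\]
We have
$\ip{\nabla G(x)c}c\le\ip{\nabla G(x_0)c}c+L\Delta\norm c^2=L\Delta\rho^2$ and
$|\ip\zeta{z-x-c}|\le L\Delta\rho^2$. Maximizing over $c$ yields
\[
  \norm{\xi(x,z)}_{W^{-1}}\le\Dis(x,z)/\rho+2L\Delta\rho .
\]
Apply this to each term on the right of the identity
\[
  \bigl(\nabla G(x)-\nabla G(\bar x)\bigr)\tr(z-x)
  =\xi(x,z)-\xi(\bar x,z)+\xi(\bar x,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The case $b=d$ is trivial. For $b<d$, work in the basis of right singular
vectors of $A$, in which $\Omega$ is still standard Gaussian. The subscripts
$1$ and $2$ refer to the first $b$ rows and to the remaining rows. Put
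$C=A\tr A$ and $\sigma=\sigma_b(A)$.

The norm of the $j$th row of $\Omega_1^{-1}$ is the reciprocal of the distance
from the $j$th column of $\Omega_1$ to the span of the others. This distance is
distributed as the modulus of a standard normal variable, so it is below
$\delta'/(2d)$ with probability at most $\delta'/(2d)$. By Markov's inequality
for the squared Frobenius norm, $\norm{\Omega_2}>2d/\delta'$ has probability at
most $\delta'/2$. Thus, with probability at least $1-\delta'$,
\[
  \omega:=\norm{\Omega_2\Omega_1^{-1}}\le4d^{5/2}/\delta'^2\le2^{q-1}.
\]
Assume that this event occurs.

Let $v$ be a unit vector with $\Pi v=0$, and put $p=C^qv$. From
$\Omega\tr p=0$ we get $\norm{p_1}\le\omega\norm{p_2}$, and
$\norm{p_2}\le\sigma^{2q}$. By Jensen's inequality,
$\norm{Av}^{2q}\le\norm{C^qv}\le(1+\omega)\sigma^{2q}\le(2\sigma)^{2q}$. This
is the first inequality in~\eqref{eq:good}.

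For the second we may assume $\sigma>0$, and then $\Pi$ has rank $b$. A vector
in its range is $v=C^qp$ with $p$ in the range of $\Omega$. Hence
$\norm{p_2}\le\omega\norm{p_1}$ and $\norm v\ge\sigma^{2q}\norm{p_1}$. The part
of $v$ belonging to singular values below $\sigma/\sqrt2$ has norm at most
$2^{-q}\sigma^{2q}\norm{p_2}\le\norm v/2$. So
$\norm{Av}^2\ge\frac{\sigma^2}2\cdot\frac34\norm v^2$ on a subspace of
dimension $b$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
We measure points in $\norm\cdot_P$ and operator values in
$\norm\cdot_{P^{-1}}$. Since $P\succeq I$, the hypothesis shows that
$u\mapsto G(u)-Bu$ is $\tau/2$-Lipschitz on the convex set
$\mathcal U=\{u\in\C:\norm{u-y}\le4r\}$. Since $\sym\nabla G(y)\succeq0$, it
also shows that $\sym B+\frac\tau2P\succeq0$. So the initial test is passed,
and the operator in the first line of~\eqref{eq:tseng} is $\tau/2$-strongly
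monotone.

Assume $\norm{v_j-u^\circ}\le r$, as is true for $j=0$. Then
$v_j,u^\circ\in\mathcal U$. At $u^\circ$ the operator just mentioned contains
the vector $G(v_j)-G(u^\circ)+(B+\tau P)(u^\circ-v_j)$, of norm at most
$\frac32\tau\norm{v_j-u^\circ}$. Hence
$\norm{u_j-u^\circ}\le3\norm{v_j-u^\circ}$, so $u_j\in\mathcal U$ and
\begin{equation}
  \norm{a_j+\tau P(u_j-v_j)}\le\tfrac\tau2\norm{u_j-v_j},\qquad
  \norm{a_j}\le\tfrac32\tau\norm{u_j-v_j}\le6\tau\norm{v_j-u^\circ}.
  \label{eq:hpe}
\end{equation}
Strong monotonicity of $\A$ gives
$\ip{a_j}{u_j-u^\circ}\ge\gamma\norm{u_j-u^\circ}^2$. Expanding the square,
\begin{align*}
  \norm{v_{j+1}-u^\circ}^2
  &\le\norm{v_j-u^\circ}^2-\tfrac2\tau\ip{a_j}{u_j-u^\circ}
    +\norm{\tau^{-1}a_j+P(u_j-v_j)}^2-\norm{u_j-v_j}^2\\
  &\le\norm{v_j-u^\circ}^2-\tfrac{2\gamma}\tau\norm{u_j-u^\circ}^2
    -\tfrac34\norm{u_j-v_j}^2\\
  &\le\bigl(1-\tfrac\gamma{2\tau}\bigr)\norm{v_j-u^\circ}^2 .
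\end{align*}
The last line uses $\gamma\le\tau$ and
$(\alpha+\beta)^2\le4\alpha^2+\frac32\beta^2$. This closes the induction.
Now~\eqref{eq:hpe} gives $\norm{a_j}\le6\tau\Delta\exp(-j\gamma/(4\tau))$,
which reaches $\eta$ within the allowed number of iterations.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{pro:refine}}

From $L\Delta\le\kappa\mu$ and $\kappa^{1/4}\le H\le2\kappa^{1/4}$ we get, in
every stage,
\begin{equation}
  L\Delta H^{-3/2}\le\ell/30,\qquad \gamma\le\ell,\qquad
  L\eta/\gamma=L\Delta/(48H^2)\le\ell .
  \label{eq:levels}
\end{equation}
Throughout the run $P\succeq W\succeq I$.

\paragraph{Every step ends.}
For the model of Algorithm~\ref{alg:step},
\[
  P^{-1/2}(\nabla G(y)-B)P^{-1/2}=A(y)(I-\Pi)W^{1/2}P^{-1/2},
\]
and $\norm{W^{1/2}P^{-1/2}}\le1$. Suppose $r\le\Delta/H$. By
Lemma~\ref{lem:solve}, attempt $t$ succeeds whenever
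\begin{equation}
  \norm{A(y)(I-\Pi)}+4Lr\le12t\ell .
  \label{eq:success}
\end{equation}
If $t\ge H$, then $\Pi=I$, and $Lr\le\sqrt H\,\ell/30$ by~\eqref{eq:levels}.
Thus the step ends with $t<2H$, whatever the sketches are.

\paragraph{The penalties are small at the solution.}
Note first that $\Dis(x,z^\circ)\le\ip{G(x)}{x-z^\circ}$ for all $x\in\C$.
By~\eqref{eq:newton}, $\Dis(x_0,z^\circ)\le L\Delta^3/2$. For
$w=z^\circ-x_0$, Taylor's formula then gives
$\ip{\nabla G(x_0)w}w\le\Dis(x_0,z^\circ)+L\Delta^3/2\le L\Delta^3$. So the
initial quadratic satisfies $\phi(z^\circ)=\frac12\norm w_W^2\le\Delta^2$.

We claim that each execution of line~(d) raises $\phi$ by at most
$\Delta^2/(12HS)$ at $z^\circ$ and at the current reference point $\bar x$. We
argue by induction on the steps. Let $\bar\phi$ be the quadratic at the start
of the current stage. There are $6HS$ steps in all, so the induction hypothesis
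gives
\[
  \bar\phi(z^\circ)\le\phi(z^\circ)\le\tfrac32\Delta^2,\qquad
  \phi(\bar x)-\bar\phi(\bar x)\le\Delta^2 .
\]
Hence Lemma~\ref{lem:path} applies and the current step ends. Use
\eqref{eq:path} for the pair $(x^+,\phi)$ before line~(d), and for the pair
$(\bar x,\bar\phi)$. Both have the same $\mu$. With $z=z^\circ$ we get
\[
  \Dis(x^+,z^\circ)\le2\mu\Delta^2,\qquad \Dis(\bar x,z^\circ)\le2\mu\Delta^2 .
\]
Testing each of the two points against the other and using $\bar\phi\le\phi$,
we also get
\[
  \Dis(x^+,\bar x)
  \le\mu\bigl(\phi(\bar x)-\phi(x^+)+\bar\phi(x^+)-\bar\phi(\bar x)+\Delta^2\bigr)
  \le2\mu\Delta^2 .
\]
Put $E=\nabla G(x^+)-\nabla G(\bar x)$ and let $z\in\{z^\circ,\bar x\}$.
Lemma~\ref{lem:three} with $\rho=\Delta/\sqrt\kappa$ gives
\[
  \norm{E\tr(z-x^+)}_{W^{-1}}\le6\mu\Delta\sqrt\kappa+6L\Delta^2/\sqrt\kappa
  \le12\mu\Delta\sqrt\kappa .
\]
The matrix $Z$ is either $0$ or $\ell^{-1}EW^{-1/2}\Pi^+$, with $\Pi^+$ an
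orthogonal projector. Therefore
\[
  \tfrac12\norm{Z\tr(z-x^+)}^2\le\frac{72\mu^2\Delta^2\kappa}{\ell^2}
  =\frac{72\Delta^2}{900HS}\le\frac{\Delta^2}{12HS},
\]
which proves the claim.

So Lemma~\ref{lem:path} applies to the whole run, and the output satisfies
$\Dis(x,z^\circ)\le2\mu\Delta^2\le3L\Delta^3/\kappa$. Each step makes
$O(\log 2H)=O(S)$ sketches, for a total of $O(HS^2)$. Nothing so far depends on
the sketches being good.

\paragraph{The determinant pays for the failed attempts.}
In every step $\norm{W^{-1/2}Z}^2\le(L\Delta/\ell)^2\le\kappa/(900HS)$. Summing
over the steps gives $W\preceq P\preceq(1+\kappa)W$. The total increase of
$\log_2\det P$ is therefore at most
\begin{equation}
  d\log_2(1+\kappa)\le2dS .
  \label{eq:logdet}
\end{equation}

Assume now that all sketches are good. Consider a step that ends with $t\ge2$
and $t\ge2Lr/\ell$. Attempt $t/2$ failed, so its projector $\Pi$
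violates~\eqref{eq:success}, and
\[
  \norm{A(y)(I-\Pi)}>6t\ell-4Lr\ge4t\ell .
\]
In particular $\Pi\ne I$, so $b:=b_{t/2}<d$ and $b\ge td/(2H)$.
By~\eqref{eq:good}, $\sigma_b(A(y))>2t\ell$. Lemma~\ref{lem:path}
and~\eqref{eq:levels} give
\[
  \norm{A(x^+)-A(y)}\le L\norm{x^+-y}_P\le Lr+L\eta/\gamma\le t\ell/2+\ell\le t\ell .
\]
By Weyl's inequality $\sigma_b(A(x^+))>t\ell\ge2\ell$, and
by~\eqref{eq:good} $\sigma_b(A(x^+)\Pi^+)\ge\ell$. Hence
\[
  \frac{\det(P+ZZ\tr)}{\det P}
  =\det\bigl(I+\ell^{-2}A(x^+)\Pi^+A(x^+)\tr\bigr)\ge2^b .
\]
Thus every step, of this kind or not, satisfies
\[
  t\le1+\frac{2Lr}\ell+\frac{2H}d\log_2\frac{\det(P+ZZ\tr)}{\det P}.
\]
In one stage the middle terms add up to at most
$8L\Delta/(\sqrt H\ell)\le H$, by Lemma~\ref{lem:path} and~\eqref{eq:levels}.
With~\eqref{eq:logdet} we conclude that
\begin{equation}
  \sum_{\text{all steps}}t\le6HS+HS+4HS=11HS .
  \label{eq:sum-t}
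\end{equation}

\paragraph{Counting.}
Within a step the attempt parameters double, so they add up to less than $2t$.
The sketches of the step cost $O(qt)$ rounds and $O(qt\lceil d/H\rceil)$
products. For the calls of \textsc{Solve} we have
$\ell/\gamma=30\sqrt{\kappa S/H}$ and, since $t<2H$,
$\ln(6\tau\Delta/\eta)=O(S)$. These calls cost $O(tS\sqrt{\kappa S/H})$ values
and rounds. By~\eqref{eq:sum-t} the totals are $O(\sqrt{\kappa H}S^{5/2})$
values, $O(qS(d+H))$ products, and $O(\sqrt{\kappa H}S^{5/2}+qHS)$ rounds. The
initial Newton step and the reference Jacobians add $O(S)$ rounds and $O(dS)$
reductions. Since $H\le2\kappa^{1/4}$, the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

In the outer scheme $\phi=\frac12\norm{\cdot-x_0}^2\le D^2/2$ on $\Z$, so
Lemma~\ref{lem:path} always applies. Fix an outer step. We have $r\le D/K$ and
$\gamma\ge KLD/(3Q)$. Let $t^*$ be the least $t\in\{1,2,4,\dots\}$ with
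$tDK^{-3/2}\ge r$. Then
\begin{equation}
  t^*\le1+2rK^{3/2}/D,\qquad t^*DK^{-3/2}\le2D/K .
  \label{eq:tstar}
\end{equation}

\paragraph{The calls of \textsc{Refine} are admissible.}
Consider a call made in an attempt $t\le t^*$. Its radius satisfies
$\gamma/L<R\le2D/K$. Its parameter $\kappa'=288QR/(KD)$ therefore satisfies
\[
  96\le\frac{96LR}\gamma\le\kappa'\le576Q,\qquad
  \frac{2R}{\sqrt{\kappa'}}=\sqrt{\frac{RKD}{72Q}}\le\frac D{\sqrt Q}.
\]
By Assumption~\ref{ass:margin}, Proposition~\ref{pro:refine} applies to this
call, whether or not its ball contains $u^\circ$. An attempt makes
$O(\log2Q)$ such calls.

\paragraph{Attempt $t^*$ succeeds.}
We show that $\norm{u-u^\circ}\le R$ throughout the while loop of this attempt.
This holds initially. If it holds before a call, then $u^\circ$ solves the VI
for $\widetilde G$ on $\Z\cap(u+R\Ball)$. By strong monotonicity and
Proposition~\ref{pro:refine}, the output $u'$ satisfies
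\[
  \gamma\norm{u'-u^\circ}^2\le3L(2R)^3/\kappa'\le\gamma R^2/4 ,
\]
as required. The loop thus ends with $\norm{u-u^\circ}\le\gamma/L$.

The affine model in a Newton step is $\gamma$-strongly monotone, and at
$u^\circ$ it differs from $\widetilde G$ by at most
$\frac L2\norm{u-u^\circ}^2$. Hence
$\norm{u^+-u^\circ}\le\frac L{2\gamma}\norm{u-u^\circ}^2
\le\frac12\norm{u-u^\circ}$. Before the last Newton step we therefore have
$\norm{u-u^\circ}\le\min\{\gamma/L,\,D/(96K^2)\}$. The last
vector~\eqref{eq:newton} has norm at most
\[
  \frac L2\Bigl(\frac32\norm{u-u^\circ}\Bigr)^2
  \le2\gamma\norm{u-u^\circ}\le\frac{\mu D}{48K}=\eta .
\]
So every outer step ends by attempt $t^*$, for every outcome of the sketches.

\paragraph{Accuracy.}
In the last stage $\mu<4LD/(9Q)$. By Lemma~\ref{lem:path},
$\norm g\le\norm e+\mu\norm{\widehat z-x_0}\le2\mu D\le\varepsilon/D$. The gap
bound follows from~\eqref{eq:certificate}.

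\paragraph{Communication.}
There are $O(K\log2Q)$ outer steps, each with $O(\log2K)$ attempts. By
Proposition~\ref{pro:refine}, the total number of sketches is always
$O(KQ^{1/4}\log^52Q)$. Since $K\le Q^{2/5}$, it is at most $C_0Q$ for an
absolute constant $C_0\ge1$. Given the past, each sketch is good with
probability at least $1-\delta'$. So all sketches are good with probability at
least $1-\delta$. Assume that they are.

By~\eqref{eq:tstar} and Lemma~\ref{lem:path}, the values of $t^*$ in one outer
stage add up to at most $6K+8K=14K$. An outer step makes $\tO(1)$ Newton steps
and $\tO(1)$ calls of \textsc{Refine}, each with
$\kappa'\le288t^*QK^{-5/2}$. Since $QK^{-5/2}\ge1$,
Proposition~\ref{pro:refine} bounds the cost of the step by
\[
  \tO\bigl(t^*(QK^{-5/2})^{5/8}\bigr)\ \text{rounds}
  \quad\text{and}\quad
  \tO\bigl(d+t^*(QK^{-5/2})^{5/8}\bigr)\ \text{reductions}.
\]
Sum over the steps and the $O(\log2Q)$ stages, and add the initial Newton step.
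As $K(QK^{-5/2})^{5/8}=Q^{5/8}K^{-9/16}$, this gives~\eqref{eq:main}. \qed

\begin{thebibliography}{99}\small

\bibitem{agafonov2024}
A.~Agafonov, P.~Ostroukhov, R.~Mozhaev, K.~Yakovlev, E.~Gorbunov,
M.~Tak\'a\v{c}, A.~Gasnikov, D.~Kamzolov. Exploring Jacobian inexactness in
second-order methods for variational inequalities: lower bounds, optimal
algorithms and quasi-Newton approximations. \emph{NeurIPS}, 2024.

\bibitem{allenzhu2018}
Z.~Allen-Zhu. How to make the gradients small stochastically: even faster
convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{antonakopoulos2026}
K.~Antonakopoulos, S.~J.~Wright. Accelerated second-order methods for monotone
equations under higher-order smoothness. arXiv:2612.10213, 2026.

\bibitem{braverman2020}
M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth. The gradient complexity of
linear regression. \emph{COLT}, 2020.

\bibitem{chen2025lazy}
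L.~Chen, C.~Liu, J.~Zhang. Second-order min-max optimization with lazy
Hessians. \emph{ICLR}, 2025.

\bibitem{doikov2023}
N.~Doikov, E.~M.~Chayti, M.~Jaggi. Second-order optimization with lazy
Hessians. \emph{ICML}, 2023.

\bibitem{facchinei2003}
F.~Facchinei, J.-S.~Pang. \emph{Finite-Dimensional Variational Inequalities and
Complementarity Problems}. Springer, 2003.

\bibitem{glaeser1963}
G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Ann. Inst. Fourier} 13(2), 1963.

\bibitem{gu2015}
M.~Gu. Subspace iteration randomization and singular value problems.
\emph{SIAM J. Sci. Comput.} 37(3), 2015.

\bibitem{halko2011}
N.~Halko, P.-G.~Martinsson, J.~A.~Tropp. Finding structure with randomness:
probabilistic algorithms for constructing approximate matrix decompositions.
\emph{SIAM Review} 53(2), 2011.

\bibitem{jiang2024}
R.~Jiang, A.~Mokhtari. Online learning guided quasi-Newton methods with global
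non-asymptotic convergence. arXiv:2410.02626, 2024.

\bibitem{monteiro2012}
R.~D.~C.~Monteiro, B.~F.~Svaiter. Iteration-complexity of a Newton proximal
extragradient method for monotone variational inequalities and inclusion
problems. \emph{SIAM J. Optim.} 22(3), 2012.

\bibitem{nemirovski2010}
A.~Nemirovski, S.~Onn, U.~G.~Rothblum. Accuracy certificates for computational
problems with convex structure. \emph{Math. Oper. Res.} 35(1), 2010.

\bibitem{obzherin2026}
E.~R.~Obzherin, R.~M.~Mozhaev, A.~V.~Gasnikov, M.~Tak\'a\v{c}, A.~D.~Agafonov,
D.~I.~Kamzolov. Certified residual quasi-Newton methods for distributed
variational inequalities. arXiv:2609.22481, 2026.

\bibitem{solodov1999}
M.~V.~Solodov, B.~F.~Svaiter. A hybrid approximate extragradient--proximal
point algorithm using the enlargement of a maximal monotone operator.
\emph{Set-Valued Anal.} 7, 1999.

\bibitem{tseng2000}
P.~Tseng. A modified forward-backward splitting method for maximal monotone
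mappings. \emph{SIAM J. Control Optim.} 38(2), 2000.

\bibitem{tyurin2026}
A.~Tyurin, Q.~Pham, V.~Khrulkov, I.~Oseledets. LongTails: automated research in
optimization. arXiv:2611.13872, 2026.

\bibitem{hzhang2026}
H.~Zhang, W.~Wu, C.~Zhang, C.~Fang, H.~Li, Z.~Lin. Matching higher-order oracle
complexity for smooth monotone variational inequalities. arXiv:2609.13462,
2026.

\bibitem{xzhang2026}
X.~Zhang, L.~Chen, L.~Pan, C.~Liu, J.~Yang, J.~Zhang. Optimal high-order
methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.

\bibitem{hazan2007}
E.~Hazan, A.~Agarwal, S.~Kale. Logarithmic regret algorithms for online convex
optimization. \emph{Machine Learning} 69, 2007.

\bibitem{shor1985}
N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable Functions}.
Springer, 1985.

\end{thebibliography}

\section*{Acknowledgments}

The determinant potential in the proof of Proposition~\ref{pro:refine} is
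borrowed from space-dilation and ellipsoid methods~\cite{shor1985} and from the
online Newton step~\cite{hazan2007}. Those methods enlarge the metric along one
gradient at a time. Here Lemma~\ref{lem:three} allows it to be enlarged along
many directions in a single step.

\end{document}
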